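# A Short Proof of the Two Phase Transitions in the Rényi Entanglement ($q>1$) of a Balanced Random Pure State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadal, Majumdar and Vergassola found by a saddle-point calculation that the Rényi entropy of a random pure state has a distribution with three regimes. We prove this for two subsystems of equal, large dimension, for every fixed order $q>1$ and Dyson index $\beta>0$. One energy inequality and one trial configuration give the logarithm of the probability density to leading order in all three regimes. We also obtain the conditioned spectrum and the Gaussian peak. The predicted order of the first transition needs a correction: the third derivative of the rate function jumps only when $q>3/2$.

---

Random pure states are the usual benchmark for entanglement in a large quantum system. Their average entropy lies within a constant of the maximum [1]. The average does not tell how rare other values are, or what the states attaining them look like. Both questions concern the tails of the distribution.

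Let the two subsystems have dimension $N$. The eigenvalues of the reduced density matrix lie in the simplex $\lambda_i\ge0$, $\sum_i\lambda_i=1$, with density proportional to
$$\Delta(\lambda)^\beta\prod_i\lambda_i^{\beta/2-1},\qquad \Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|.\tag{1}$$
Haar-distributed states have $\beta=2$. We fix any $\beta>0$ and $q>1$. The Rényi entropy is $S_q=(1-q)^{-1}\ln\Sigma_q$, where $\Sigma_q=\sum_i\lambda_i^q$. We write $P(\Sigma,N)$ for the probability density of $\Sigma_q$ and set $\Sigma=N^{1-q}s$.

Phase transitions for the purity, $q=2$, were found in [2]. Nadal, Majumdar and Vergassola [3] described the three regimes for all $q>1$ and gave the details in [4]; see also [5,6]. These derivations evaluate a formal functional integral at a saddle point. Each regime has its own ansatz, and the third requires coupled equations for a continuous density and an isolated charge. The closest rigorous work we know is Augeri's [7]. It treats integer moments of unconstrained $\beta$-ensembles with convex potentials of at least quadratic growth, and does not cover (1).

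Our aim is a complete proof with less machinery. We write down a single family of charge densities and compare every configuration with it through one inequality. Every lower bound comes from a sea of charges plus one extra charge that adjusts $\Sigma_q$. Regime III then needs no saddle point of its own. We use no functional integral, large deviation principle, Selberg integral or existence theory for equilibrium measures.

We begin with the results. For $0\le k\le1$ let
$$M(k)=\frac{\int_0^\pi\cos\phi\,(1+k\cos\phi)^{q-1}d\phi}{\int_0^\pi(1+k\cos\phi)^{q-1}d\phi}.\tag{2}$$
Under this weight, $M'/(q-1)$ is the covariance of $\cos\phi$ and $\cos\phi/(1+k\cos\phi)$. Both increase with $\cos\phi$, so $M'>0$. The endpoint values are $M(0)=0$ and $M(1)=(q-1)/q$.

The family has one parameter $\eta\ge-1$. Put $k=1$ if $\eta\le\eta_1=q/(q-1)$, and define $k$ by $M(k)=1/\eta$ otherwise. Set
$$r=\frac{q+1}{(q-1)\eta+2q/k},\qquad c=\frac{2r}{k},\qquad \alpha=-\frac\eta r,\qquad \gamma=\frac{2-\alpha c}{\langle x^q\rangle}\ge0 .\tag{3}$$
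Here $\langle f\rangle=\pi^{-1}\int_0^\pi f(c+2r\cos\phi)\,d\phi$ is the arcsine average over $[a,b]=[c-2r,c+2r]$. On this interval define
$$\rho(x)=\frac{\sqrt{(b-x)(x-a)}}{2\pi x}\,H(x),\qquad H(x)=\alpha+\gamma\Big\langle\frac{x^q-y^q}{x-y}\Big\rangle_y,\tag{4}$$
and put
$$s=\int x^q\rho(x)\,dx,\qquad \Phi=\frac{q-1}{4q}\big[\alpha(c-1)-1\big]-\frac12\ln r .\tag{5}$$
The critical values are
$$\bar s=\frac{4^q\,\Gamma(q+1/2)}{\sqrt\pi\,\Gamma(q+2)},\qquad s_1=\Big(\frac{4(q+1)}{3q}\Big)^q\frac{\Gamma(q+3/2)}{\sqrt\pi\,\Gamma(q+2)}.$$

**Theorem.** Fix $\beta>0$ and $q>1$, and let $N\to\infty$.

**(a)** The map $\eta\mapsto s$ is a decreasing bijection of $[-1,\infty)$ onto $(1,\bar s]$, taking $\eta_1$ to $s_1$. For fixed $s\in(1,\bar s]$,
$$\ln P(N^{1-q}s,N)=-\beta N^2\Phi(s)+o(N^2).\tag{6}$$
Given $\Sigma_q=N^{1-q}s$, the empirical measure of the $N\lambda_i$ converges weakly in probability to $\rho$.

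- In regime I, $1<s<s_1$, we have $a>0$ and $\rho$ vanishes at both edges. As $s\to1$, $\Phi=-\frac14\ln(s-1)+O(1)$.
- In regime II, $s_1<s\le\bar s$, we have $a=0$ and $\rho$ diverges there as $x^{-1/2}$.

**(b)** On $(1,\bar s)$ the function $\Phi$ is $C^2$, and it is analytic except at $s_1$. If $q>3/2$, then $\Phi'''$ jumps at $s_1$. If $1<q\le3/2$, then $\Phi$ is $C^3$ but not $C^4$.

**(c)** In regime III, let $s$ depend on $N$, with $\liminf s>\bar s$ and $\limsup\Sigma<1$. Put $\tau=(\Sigma-N^{1-q}\bar s)^{1/q}$. Then
$$\ln P(\Sigma,N)=(1+o(1))\,\frac{\beta N^2}{2}\ln(1-\tau).\tag{7}$$
Given $\Sigma_q=\Sigma$, we have $\lambda_{\max}/\tau\to1$ in probability. For some constant $K$, all other eigenvalues are at most $K/N$ with probability tending to one. The empirical measure of the $N\lambda_i/(1-\tau)$ converges weakly in probability to the Marchenko–Pastur density $\frac1{2\pi}\sqrt{(4-x)/x}$.

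**(d)** The variable $N(S_q-\mathbb ES_q)$ is asymptotically Gaussian, and
$$\mathbb ES_q=\ln N-\frac{\ln\bar s}{q-1}+o(1),\qquad \operatorname{Var}S_q\sim\frac{q}{2\beta N^2}.$$

For fixed $s>\bar s$, the exponent (7) is $-\frac\beta2N^{1+1/q}(s-\bar s)^{1/q}$ to leading order. For fixed $\Sigma\in(0,1)$ it is $\frac{\beta N^2}{2}\ln(1-\Sigma^{1/q})$.

The theorem corrects two statements of [3]. That paper continues the regime II formula to $2<s\le9/4$ when $q=2$; its authors replaced this by the $N^{1+1/q}$ law in [4]. It also asserts a jump of $\Phi'''$ for all $q>1$, which (b) disproves for $q\le3/2$. We know of no earlier statement of this threshold. It is consistent with the fourth-order transition of the von Neumann entropy [5], and orders depending on the exponent are predicted for Gaussian matrices in [8].

We now derive the estimates shared by the three regimes. The letters $C$ and $\kappa$ denote positive constants independent of $N$.

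*The charge density.* Let $V(x)=\alpha x+\gamma x^q/q$ and $W=xV'$. From (3) and $\langle x^q\rangle=c(1+kM)\langle x^{q-1}\rangle$ we get
$$\langle W\rangle=2,\qquad H(0)=\langle V'\rangle=\frac{k(1-\eta M)}{r(1+kM)}.\tag{8}$$
Thus $\langle V'\rangle$ is positive for $\eta<\eta_1$ and zero otherwise, so $a\langle V'\rangle=0$ always. By convexity of $x^q$, the function $H$ is nondecreasing on $[0,\infty)$, and strictly increasing if $\eta>-1$. Hence $H\ge0$ and $0\le\rho\le Cx^{-1/2}$.

To find the potential $U(x)=\int\ln|x-y|\rho(y)\,dy$, we use the classical one-interval resolvent [9]:
$$G(z)=\frac{R(z)}{2z}\Big\langle\frac{W(y)}{z-y}\Big\rangle,\qquad R(z)=\sqrt{(z-a)(z-b)}\sim z .$$
It is analytic off $[a,b]$, because (8) removes the pole at $0$ when $a>0$. Since $\langle(z-y)^{-1}\rangle=1/R(z)$, we have for any $x\ge0$
$$2zG(z)=W(x)-R(z)\Big\langle\frac{W(x)-W(y)}{z-y}\Big\rangle .$$
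Take $x=\max(\operatorname{Re}z,0)$. The last average is then locally bounded, and it tends to $H(x)$ as $z$ approaches the positive axis. So $G=O(|z|^{-1/2})$ near the cut and $\operatorname{Im}G(x+i0)=-\pi\rho(x)$. Cauchy's formula gives $G(z)=\int\rho(y)\,dy/(z-y)$.

Taking real parts gives $V'-2U'=H(x)\operatorname{Re}R(x+i0)/x$. This is negative on $(0,a)$, zero on $(a,b)$ and positive beyond $b$. Therefore, for a constant $\ell$,
$$Y:=V-2U-\ell\ \text{ vanishes on }[a,b]\text{ and is nonnegative on }[0,\infty).\tag{9}$$

Expanding $G$ at infinity shows that $\rho$ has mass $\langle W\rangle/2=1$ and mean
$$m_1=\tfrac12\langle(x-c)W\rangle=c-\tfrac12\langle(x-a)(b-x)V'\rangle ,$$
where the second form uses (8). Let $\sigma$ be the semicircle law on $[a,b]$, and let $h=\int x^{q-1}d\sigma$. Integration by parts gives
$$\langle(x-c)f\rangle=\langle(x-a)(b-x)f'\rangle=2r^2\!\int f'd\sigma .$$
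The two forms of the mean thus become
$$m_1=r^2(\alpha+q\gamma h)=c-r^2(\alpha+\gamma h).\tag{10}$$
Eliminating $\gamma h$ yields $(q+1)m_1=qc-(q-1)\alpha r^2$. By (3), $m_1=1$.

Next, on the support $W(x)=2x\operatorname{Re}G(x+i0)$. Symmetrizing in $x$ and $y$,
$$\alpha+\gamma s=\int W\rho=\lim_{\epsilon\to0}\iint\frac{(x-y)^2}{(x-y)^2+\epsilon^2}\rho(x)\rho(y)\,dx\,dy=1.\tag{11}$$
Finally, the arcsine law has constant potential $\ln r$ on $[a,b]$, so $\langle U\rangle=\ln r$. Averaging (9) against $\rho$ and against the arcsine law gives $2\int U\rho-2\ln r=\int V\rho-\langle V\rangle$. By (8) and (11) the right side is $-[1+(q-1)\alpha(c-1)]/q$. That is,
$$\int U\rho=-2\Phi-\tfrac12 .\tag{12}$$
At $\eta=-1$ we have $V(x)=x$ and $\Phi=0$, and $\rho$ is the Marchenko–Pastur density.

*The energy inequality.* For $x\in[0,\infty)^N$ with empirical measure $\nu$, define
$$E(x)=-\frac{\ln\Delta(x)}{N^2}-\frac14,\qquad D=\int_0^\infty e^{-\xi/N^2}\,|\hat\nu(\xi)-\hat\rho(\xi)|^2\,\frac{d\xi}{\xi},$$
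where hats denote Fourier transforms. For each fixed $\eta$ and every $x$,
$$2E(x)\ \ge\ 2\Phi-\int V\,d(\nu-\rho)+\int Y\,d\nu+D-\frac{C\ln N}{N}.\tag{13}$$
This is a variant of the regularized energy bounds of [10].

To prove it, put $\delta=N^{-2}$ and integrate the identity
$$\ln|x-y+i\delta|=\ln\delta+\int_0^\infty e^{-\delta\xi}\,\big[1-\cos\xi(x-y)\big]\frac{d\xi}\xi$$
against $(\nu-\rho)\otimes(\nu-\rho)$. The right side gives $-D$. On the left:

- The $\nu\otimes\nu$ integral is at least $2N^{-2}\ln\Delta(x)+N^{-1}\ln\delta$.
- The $\rho\otimes\rho$ integral is at least $\int U\rho$.
- The $\nu\otimes\rho$ integral is at most $\int U\,d\nu+C\sqrt\delta$, because $\rho$ gives mass at most $C\sqrt l$ to any interval of length $l$.

Substituting (9) and (12) gives (13).

If the means of the measures $\nu$ are bounded, the functions $\hat\nu$ are uniformly Lipschitz. In that case $D\to0$ forces $\hat\nu\to\hat\rho$ pointwise, so $\nu\to\rho$ weakly.

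*The trial sea.* Let $Q_N$ be the Dirichlet law on the simplex with all parameters $\beta/2$. For each fixed $\eta$ there is a set $A_N$ with $Q_N(A_N)\ge N^{-CN}$ on which
$$\lambda_{\max}\le C/N,\qquad N^{q-1}\Sigma_q=s+O(1/N),\qquad E(N\lambda)\le\Phi+C/N.\tag{14}$$

The construction adapts that of [11]. Cut $[a,b]$ into $N$ intervals of $\rho$-mass $1/N$, and draw one point from each, independently, with density $N\rho$. The expectation of $2\ln\Delta$ is at least $N^2\int U\rho-N\ln b$. Fix an outcome $y_1<\dots<y_N$ that reaches this value.

On the box $x_i\in y_i+N^{-2}[i-1,i]$, no gap is smaller than the corresponding gap of $y$. Monotonicity of $x^p$ gives $\sum_i x_i^p=N\int x^p\rho+O(1)$ for $p=1,q$. The radial projection $A_N$ of the box onto the simplex therefore satisfies (14). Its mass is at least $N^{-CN}$, because $Q_N$ is the radial projection of $N$ independent Gamma$(\beta/2)$ variables.

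The law (1) can be written $Z_N^{-1}e^{-\beta N^2E(N\lambda)}dQ_N$. Taking $\eta=-1$ in (13) and (14) shows that $\ln Z_N=O(N\ln N)$.

*From energy to probability.* By symmetry, place the largest eigenvalue $t$ last and write $\lambda=((1-t)\lambda',t)$. Under $Q_N$, the last coordinate has a Beta$(\beta/2,\beta(N-1)/2)$ density $p(t)$ and is independent of $\lambda'\sim Q_{N-1}$. Also
$$\Sigma_q=t^q+(1-t)^q\Sigma_q(\lambda'),\qquad \partial_t\Sigma_q=\frac{q\,(t^{q-1}-\Sigma_q)}{1-t},$$
and this derivative is positive when $t$ is strictly the largest coordinate. Hence
$$P(\Sigma,N)=\frac{N}{qZ_N}\int\frac{(1-t)\,p(t)}{t^{q-1}-\Sigma}\;e^{-\beta N^2E(N\lambda)}\,dQ_{N-1}(\lambda').\tag{15}$$
Here $t$ is the unique solution of $\Sigma_q=\Sigma$ that exceeds the other coordinates, and the integrand is zero if there is none. The normalized integrand defines the conditional law given $\Sigma_q=\Sigma$.

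From now on $\Sigma$ stays away from $1$. Since $1/N\le t\le\Sigma^{1/q}$, we have $(1-t)p(t)=e^{O(N)}$.

For an upper bound, order the eigenvalues increasingly. For each $1<j<N$,
$$t^{q-1}-\Sigma=\sum_i\lambda_i\,(t^{q-1}-\lambda_i^{q-1})\ \ge\ \kappa N^{-q}(\lambda_j-\lambda_1)(\lambda_N-\lambda_j).$$
All gaps are at most $1$, so multiplying over $j$ gives $t^{q-1}-\Sigma\ge\kappa N^{-q}\Delta(\lambda)^{1/(N-2)}$. Up to a factor $N^{CN}$, the denominator in (15) can therefore only lower $\beta$ to $\beta-1/(N-2)$. For bounded $E_0$, it follows that
$$\text{the set }\{E(N\lambda)\ge E_0\}\text{ contributes at most }e^{-\beta N^2E_0+CN\ln N}\text{ to }P(\Sigma,N).\tag{16}$$

For a lower bound, fix a member of the family whose values $\tilde s,\tilde\Phi$ satisfy $\tilde s<\liminf N^{q-1}\Sigma$. Restrict (15) to its set $A_{N-1}$. As $t$ increases from the edge of the sea to $1$, the value of $\Sigma_q$ increases from $(\tilde s+o(1))N^{1-q}$ to $1$. So the solution $t$ exists, and $Nt\ge\kappa N^{1/q}$.

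With $\tilde\tau^q=\Sigma-N^{1-q}\tilde s$, the constraint reads $t^q=\tilde\tau^q+O(N^{1-q}t)$, whence $t\sim\tilde\tau$. The factors $N(t-\lambda_j)$ of $\Delta(N\lambda)$ exceed $1$, so $E(N\lambda)\le\tilde\Phi-\frac12\ln(1-t)+C/N$. The denominator in (15) is at most $1$, and $N\ln N=o(N^2\tilde\tau)$. Therefore
$$\ln P(\Sigma,N)\ \ge\ -\beta N^2\tilde\Phi+(1+o(1))\frac{\beta N^2}2\ln(1-\tilde\tau).\tag{17}$$

*The rate function.* All parameters are continuous in $\eta$ and analytic on the arcs $(-1,\eta_1)$ and $(\eta_1,\infty)$. By (3), $d\alpha/d\eta<0$ on both arcs.

Differentiate the second form of (10), namely $1=c-\frac12\langle(x-c)V\rangle$. Moving the interval at fixed $V$ contributes $\langle V'\rangle(\frac12c\,dc-2r\,dr)$. This vanishes, since $c=2r$ on the first arc and $\langle V'\rangle=0$ on the second. What remains, combined with (11), is
$$d\alpha=-h\,d\gamma,\qquad \gamma\,ds=-(s-h)\,d\gamma .\tag{18}$$
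The probability measure $x\rho\,dx=r^2H\,d\sigma$ has a strictly increasing density with respect to $\sigma$. Comparing the two averages of $x^{q-1}$ gives $s>h$, so $ds/d\eta<0$.

As $\eta\to\infty$ we have $r\to0$, so the support shrinks to $\{1\}$ and $s\to1$. Equation (20) below gives $s=\bar s$ at $\eta=-1$ and $s=s_1$ at $\eta_1$. This proves the bijection in (a).

Now fix $s\in(1,\bar s]$. On the level set $\Sigma_q=N^{1-q}s$, the $V$ term of (13) vanishes, so $E(N\lambda)\ge\Phi(s)+D/2-o(1)$. Then (16) gives the upper bound in (6). The lower bound follows from (17), where $\tilde\tau\to0$, by letting $\tilde s\uparrow s$. The same two estimates show that $\{D\ge\epsilon\}$ has vanishing conditional probability, which proves convergence to $\rho$.

Inserting the sea for $\tilde s$ into the inequality (13) for $s$, and letting $N\to\infty$, gives $\Phi(\tilde s)\ge\Phi(s)-\gamma(\tilde s-s)/2q$. This holds for all pairs, and $\gamma$ is continuous, so it determines $\Phi'$. Using (18), (10) and (11), we obtain
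$$\Phi'=-\frac\gamma{2q},\qquad \Phi''=\frac{\gamma}{2q(s-h)}=\frac{\gamma^2}{2\,[\,q-(q-1)\alpha-r^{-2}\,]}.\tag{19}$$
Thus $\Phi$ is $C^2$, and it is analytic away from $s_1$.

*Regime I:* Here $k<1$, so $a>0$ and (4) vanishes as a square root at both edges.

As $k\to0$ we have $M=(q-1)k/2+O(k^3)$. Hence $r\sim k/2$, $c=1+O(k^2)$ and $-\alpha\asymp\gamma\asymp k^{-2}$. By (5), $e^{-4\Phi}\asymp k^2$, and then (19) gives $(e^{-4\Phi})'\asymp1$. Integrating from $s=1$ yields $\Phi=-\frac14\ln(s-1)+O(1)$.

For $q=2$ we have $M=k/2$, $c=1$, $\gamma=-\alpha=r^{-2}$ and $s=1+r^2$. So $\rho$ is the semicircle with edges $1\pm2\sqrt{s-1}$, and
$$\Phi=-\tfrac14\ln(s-1)-\tfrac18,\qquad 1<s\le\tfrac54 .$$

*Regime II:* Here $k=1$ and the support is $[0,L]$ with $L=4r$. By (8), $H(0)>0$ for $\eta<\eta_1$, which gives the $x^{-1/2}$ divergence. A Beta integral gives $\langle x^q\rangle=(q+1)\bar s\,r^q$. Then (3) and (11) yield
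$$s=\frac{\bar s}{2}\,r^{q-1}\big[q+1-(q-1)r\big],\qquad \frac{q+1}{3q}\le r\le1,\tag{20}$$
the case $r=1$ following by continuity. The endpoint values are $s_1$ and $\bar s$. This completes (a).

For $q=2$ we find $L=6-2\sqrt{9-4s}$ and
$$\rho=\frac1\pi\sqrt{\frac{L-x}{x}}\Big[\frac{4(L-2)}{L^2}+\frac{8(4-L)}{L^3}x\Big],\qquad \Phi=-\frac12\ln\frac L4+\frac6{L^2}-\frac5L+\frac78 .$$

We now compare the two regimes at $s_1$. By (19) and (11), $\gamma$ and $\alpha$ are as smooth in $s$ as $\Phi'$, and $d\alpha/ds\ne0$ by (18). The last expression in (19) then shows that $\Phi''$ is exactly as smooth as $r$ is as a function of $\alpha$. Since $(\eta,k)\mapsto(\alpha,r)$ is an analytic change of coordinates, this is in turn the smoothness of $k(\eta)$ at $\eta_1$.

To the left of $\eta_1$ we have $k'=0$. To the right we have $k'=-M^2/M'$, where
$$M'(k)=(q-1)\frac{\int_0^\pi(\cos\phi-M)\cos\phi\,(1+k\cos\phi)^{q-2}d\phi}{\int_0^\pi(1+k\cos\phi)^{q-1}d\phi}.$$

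If $q>3/2$, then $(1+\cos\phi)^{q-2}$ is integrable and $M'$ has a finite positive limit at $k=1$. So $k'$ jumps, and so does $\Phi'''$. For $q=2$, where $\Phi''=1/(4r^4)$, the jump is from $-32$ to $-16$.

If $q\le3/2$, the neighbourhood of $\phi=\pi$ gives $M'\asymp\int_0^1(1-k+u^2)^{q-2}du\to\infty$, so $k$ is $C^1$. Because $q>1$, this integral is $o((1-k)^{-1/2})$. Integrating gives $\eta-\eta_1=o((1-k)^{1/2})$, so $k$ is not $C^2$. This proves (b).

*Regime III:* The lower bound in (7) is (17) with $\eta=-1$. For the upper bound, apply (13) with $\eta=-1$ to $x=N\lambda/(1-\tau)$.

Since $U$ grows logarithmically, for each $\epsilon\in(0,1)$ there is a cutoff $\Lambda$ with $Y(x)\ge(1-\epsilon)x$ for $x>\Lambda$. Let $m=\sum_{x_i>\Lambda}\lambda_i$. As $\tau\ge\kappa N^{1/q-1}$, we obtain
$$X:=2E(N\lambda)+\ln(1-\tau)\ \ge\ \frac{(1-\epsilon)m-\tau}{1-\tau}+D-o(\tau).\tag{21}$$

Consider any sequence of configurations with $\Sigma_q=\Sigma$ and $\limsup X/\tau\le0$. After passing to a subsequence, there are two cases.

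- If $\tau\to0$, then (21) forces $D\to0$. By weak convergence, the charges below the cutoff contribute at most $(\bar s+o(1))N^{1-q}$ to $\Sigma_q$.
- If $\tau$ stays away from $0$, these charges contribute $O(N^{1-q})=o(\tau^q)$.

In both cases
$$m^q\ \ge\ \lambda_{\max}^{q-1}\,m\ \ge\sum_{x_i>\Lambda}\lambda_i^q\ \ge\ (1-o(1))\,\tau^q .$$
On the other hand, (21) gives $(1-\epsilon)m\le(1+o(1))\tau$. Since $\epsilon$ is arbitrary, $\lambda_{\max}\sim\tau$ and every other eigenvalue is $o(\tau)$. Returning to (21), we also get $X=o(\tau)$ and $D\to0$.

It follows that $\inf X\ge-o(\tau)$ on the level set, and (16) completes the proof of (7). It also follows that configurations violating one of these conclusions by a fixed margin have $X\ge\kappa\tau$ for large $N$. By (16) and (17), their conditional probability tends to zero.

It remains to improve the bound on the second eigenvalue from $o(\tau)$ to $K/N$. Write $\lambda=(y_1,\dots,y_{N-2},v,u)/T$, where $\sum_j y_j=N$, $T=N+u+v$, and $u$ is the largest coordinate. Given $y$ and $\Sigma$, the constraint determines $u$ from $v$, and $v$ has density proportional to
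$$F(v)=T^{-\beta N^2/2}\,v^{\beta/2-1}\prod_j|v-y_j|^\beta\cdot\frac{T^q\,u^{\beta/2-1}(u-v)^\beta\prod_j(u-y_j)^\beta}{u^{q-1}-\Sigma T^{q-1}} .$$

By what precedes, we need only treat configurations where $v$ is second largest and $1\le v\le\epsilon u$, for a small fixed $\epsilon$. Since $u/T\le\Sigma^{1/q}$ stays away from $1$, we have $T\le CN$. As long as all other coordinates are at most $2\epsilon u$, we also have $\Sigma T^{q-1}\le[\Sigma^{1/q}+(2\epsilon)^{q-1}]u^{q-1}$. The denominator in $F$ is then comparable to $u^{q-1}$, and
$$\frac{du}{dv}=\frac{\Sigma T^{q-1}-v^{q-1}}{u^{q-1}-\Sigma T^{q-1}}\in\big[-\tfrac12,\,C\big],$$
with $C$ independent of $\epsilon$.

Now lower $v$ to any $v'\in(0,1)$. Then $u$ changes by a fraction $O(\epsilon)$, so these estimates persist and the fraction in $F$ changes by a factor $e^{O(N)}$. Meanwhile $T$ drops by at least $(v-1)/2$. We have $|v-y_j|\le v$ and $\int_0^1\ln|v'-y_j|\,dv'\ge-2$, so Jensen's inequality gives
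$$F(v)\le e^{CN-\kappa Nv}\,v^{CN}\int_0^1F(v')\,dv' .$$
For a large constant $K$, such configurations with $v>K$ therefore have conditional probability at most $e^{-N}$. Summing over the label of the second eigenvalue and using $T\ge N$ completes (c).

*Gaussian peak.* The variance is read off in [3] from the curvature of $\Phi$. To prove the formula, we use the matrix model of Dumitriu and Edelman [12], in the following form.

Let $z_j\sim\chi_{\beta\lceil j/2\rceil}/\sqrt{\beta N}$, for $1\le j<2N$, be independent. Let $J$ be the symmetric $2N\times2N$ tridiagonal matrix with zero diagonal and off-diagonal entries $z_j$. Then $J$ has eigenvalues $\pm\sqrt{x_i}$, where $x$ has density proportional to $\Delta(x)^\beta\prod_i x_i^{\beta/2-1}e^{-\beta Nx_i/2}$.

By homogeneity, $x/\sum_i x_i$ has the law (1). We linearize in the entries $z_j$, in the spirit of [13]. Differentiation gives
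$$N\frac{\partial\ln\Sigma_q}{\partial z_j}=\frac{2q\,\big[\operatorname{sgn}(J)|J|^{2q-1}\big]_{j,j+1}}{(2N)^{-1}\operatorname{Tr}|J|^{2q}}-\frac{2q\,z_j}{\bar x},\qquad \bar x=\frac1N\sum_j z_j^2 .\tag{22}$$

By Chernoff's bound, $\|J\|\le2\max_j z_j$ has bounded moments and is at most $3$ with probability tending to one. The Gamma variable $\bar x$ tends to $1$, and each of its negative moments is bounded for large $N$. The first denominator in (22) is at least $\bar x^q$. So (22) is bounded in $L^4$, uniformly in $j$.

If $j/2N\to\theta\in(0,1)$, the entries near position $j$ tend to $\sqrt\theta$. Hence, in probability,
$$[f(J)]_{j,j+l}\to\frac1\pi\int_0^\pi f(2\sqrt\theta\cos\phi)\cos l\phi\,d\phi\qquad(l=0,1).$$
This holds for polynomials by counting walks, and for continuous $f$ by uniform approximation on $[-3,3]$. Taking $l=0$ and averaging over $j$ gives $(2N)^{-1}\operatorname{Tr}|J|^{2q}\to\int_0^1(q+1)\bar s\,\theta^qd\theta=\bar s$. In particular, $N^{q-1}\Sigma_q\to\bar s$ in probability. Taking $l=1$ shows that (22) converges in $L^2$ to
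$$g(\theta)=q(q+1)\,\theta^{q-1/2}-2q\,\theta^{1/2}.$$

A Gamma variable $\zeta$ of unit scale satisfies $\operatorname{Var}f(\zeta)\le\mathbb E[\zeta f'(\zeta)^2]$, as one sees by expanding in Laguerre polynomials. By independence, $\operatorname{Var}f(z)\le(2\beta N)^{-1}\mathbb E|\nabla f|^2$. Therefore
$$\operatorname{Var}\Big(N\ln\Sigma_q-\sum_jg(j/2N)\,z_j\Big)\to0 .$$

The $z_j$ have fourth central moments $O(N^{-2})$, and $2\beta N\operatorname{Var}z_j\to1$ as $j\to\infty$. By Lyapunov's theorem the centered sum is asymptotically Gaussian, and its variance tends to
$$\frac1\beta\int_0^1g^2\,d\theta=\frac{q(q-1)^2}{2\beta}.$$
Dividing by $(q-1)^2$ gives $N^2\operatorname{Var}S_q\to q/2\beta$. The formula for the mean follows because $\operatorname{Var}S_q\to0$ and $N^{q-1}\Sigma_q\to\bar s$ in probability. This proves (d). ∎

In conclusion, for equal dimensions and $q>1$, the inequality (13) and the trial configuration behind (17) determine the distribution in all three regimes. The first transition occurs where $H(0)$ reaches zero and the sea leaves the origin. The second occurs where $\gamma$ reaches zero. Beyond it the sea keeps its Marchenko–Pastur shape, and a single eigenvalue carries the excess of $\Sigma_q$.

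---

[1] E. Lubkin, J. Math. Phys. **19**, 1028 (1978); D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[2] P. Facchi, U. Marzolino, G. Parisi, S. Pascazio and A. Scardicchio, Phys. Rev. Lett. **101**, 050502 (2008); A. De Pasquale, P. Facchi, G. Parisi, S. Pascazio and A. Scardicchio, Phys. Rev. A **81**, 052324 (2010).

[3] C. Nadal, S. N. Majumdar and M. Vergassola, Phys. Rev. Lett. **104**, 110501 (2010). Our comments refer to the preprint arXiv:0911.2844 of November 2009.

[4] C. Nadal, S. N. Majumdar and M. Vergassola, J. Stat. Phys. **142**, 403 (2011).

[5] P. Facchi, G. Florio, G. Parisi, S. Pascazio and K. Yuasa, arXiv:1302.3383.

[6] P. Facchi, G. Parisi, S. Pascazio, A. Scardicchio and K. Yuasa, arXiv:1906.01269.

[7] F. Augeri, arXiv:1605.03894.

[8] A. Valov, B. Meerson and P. V. Sasorov, arXiv:2311.05384.

[9] F. G. Tricomi, *Integral Equations* (Interscience, 1957).

[10] M. Maïda and É. Maurel-Segala, arXiv:1204.3208; G. Borot and A. Guionnet, arXiv:1303.1045.

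[11] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997).

[12] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

[13] I. Dumitriu and A. Edelman, arXiv:math-ph/0510043; H. D. Trinh and K. D. Trinh, arXiv:1907.12267.
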